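# Checking μ-Calculus Properties of Presburger Counter Systems with Definable Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, Vasanta Lakshmi and Komondoor compute the states of a Presburger counter system that satisfy a CTL property. They use a reachability black box, and prove termination under conditions on flattenings. We give a routine for parity games, and hence for the full modal μ-calculus, that needs no black box, and we determine exactly when it terminates. Call a system *tame* if, after any addition of finite control, read-only counters and stronger guards, the least number of marked transitions between two states has a Presburger estimate. Our routine terminates on a game if and only if its arena is tame. On a tame system, every μ-calculus property therefore has a computable Presburger solution. Tame systems need not be trace-flattable, deterministic or finitely branching. They include admissible flat systems, nested one-counter programs, and the example on which the earlier algorithm diverges.

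**Index Terms:** counter systems, modal μ-calculus, parity games, accelerations, reachability.

## 1 Introduction

A *Presburger counter system* is a finite automaton that acts on integer counters through guards and actions written in Presburger arithmetic. These systems simulate Minsky machines, so an exact verification method can terminate only on some of them.

Acharya et al. [1] solve CTL properties by repeated calls to a reachability tool. Their main termination theorems [1, Section 6] concern $\mathbf{EG}\phi$ on finitely branching systems. They assume that the tool answers its queries, and that flattenings preserve the traces from the states violating $\mathbf{EG}\phi$. These flattenings must be finite in number or, for deterministic actions, of bounded "order". The algorithm already diverges on the system with the two transitions

$$x>0\ /\ x'=x-1,\qquad x>0\ /\ x'=x-2, \tag{1}$$

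and its exact termination class is left open.

Ramsey quantifier elimination [3] has since made flattenings unnecessary for $\mathbf{EG}$, provided the whole reachability relation is available as a formula. That method analyses the choices of a single player. We know of no comparable general result for two players, which is what the μ-calculus requires.

### 1.1 Problem statement

We are given a counter system and a μ-calculus property with Presburger atoms. We want a Presburger formula for the set of all states that satisfy the property.

Our running example has counters $x,y$ and two modes. In the main mode $y=0$. There the system either decreases $x$ by 1 or 2, or enters the second mode with an arbitrary value of $y$. In the second mode $y$ moves up and down in unit steps, under guards that may compare it with $x$. On returning to the main mode, the system resets $y$ and increments $x$. This system branches infinitely and interleaves its loops freely.

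### 1.2 Outline of the approach

Games on one-counter systems with parameters can be solved directly. Our routine looks for a set of states of lower dimension whose removal leaves an acyclic arrangement of such systems. It summarizes the removed part and repeats. The main work is to prove that, on a tame system, a set of lower dimension can always be found.

### 1.3 Contributions

- We give a routine for Presburger-definable parity games that is correct whenever it terminates, and **terminates exactly on tame arenas** (Theorems 6 and 9).
- On tame systems we compute the solution of **every μ-calculus property**, including those of CTL and CTL\* (Theorem 12). The estimates in the definition of tameness only have to exist. They are not part of the input.
- We show that the tame systems include the admissible flat systems of Demri et al. [2], systems whose traces are preserved by such flattenings, and nested one-counter programs (Theorem 10).
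- For a single $\mathbf{EG}$ property, the conditions of [1] also cover some systems that are not tame. Adding our routine to their algorithm strictly enlarges its termination class (Corollary 11).

We give no complexity bound and report no implementation.

Section 2 fixes terminology. Section 3 treats layered systems, and Section 4 presents the routine. Sections 5 and 6 establish correctness and termination. Section 7 covers the μ-calculus, and Section 8 discusses related work. The proof of the central structural theorem is in Appendix A.

## 2 Notation and Terminology

### 2.1 Counter systems and Presburger formulas

*Definable* means definable in Presburger arithmetic. A *system* is a definable directed graph $G=(V,E)$ with $V\subseteq\mathbb Z^d$. Every Presburger counter system is one, with the control state as a coordinate. We identify systems that differ by a definable bijection.

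A *cell* is a set given by a conjunction of linear inequalities and congruences. Every definable set is effectively a finite union of cells.

The *dimension* of a definable set is the least $k$ such that finitely many affine subspaces of dimension $k$ cover it, with $\dim\emptyset=-1$. It is computable and invariant under definable bijections [13]. For $k\ge1$, a set of dimension at most $k$ can be identified with a subset of $\mathbb Z^k$: project each covering subspace injectively, and separate the images by residues.

### 2.2 Monitors and tameness

**Definition 2.1 (Monitor).** A *monitor* of $G$ is a system $H$ with vertices in $V\times Q\times\mathbb Z^p$, where $Q$ is finite, together with a definable set of *marked* edges. Every edge has the form $(v,q,a)\to(v',q',a)$, where $(v,v')\in E$ or $v=v'$.

**Definition 2.2 (Tame system).** For a monitor $H$, let $R_j$ be the set of pairs of vertices joined by a path with at most $j$ marked edges. An *estimate* for $H$ is a family of relations $\Theta_j$, defined by one formula with $j\in\mathbb N$ as a free variable, such that every $R_j$ is contained in some $\Theta_i$, and every $\Theta_i$ is contained in some $R_j$. The system $G$ is *tame* if each of its monitors has an estimate.

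In particular, $G$ is tame if the $pre^k$ queries of [1], counting only marked edges, have Presburger answers on all monitors. Estimates ask for less: for instance, they allow nested loops with quadratic running time.

**Lemma 1.** (a) A monitor of a tame system is tame. (b) Let $p:G'\to G$ be a definable graph homomorphism such that every finite path of $G$ is the image of a path of $G'$. If $G'$ is tame, so is $G$.

*Proof.* (a) A monitor of a monitor is a monitor. (b) Pull a monitor of $G$ back along $p$, take an estimate there, and quantify existentially over the preimages of the two ends. ∎

### 2.3 Games

A *game* is a system together with a definable assignment of owners (Eve or Adam) and of finitely many priorities in $\mathbb N$. A player who cannot move loses. Eve wins an infinite play if the largest priority seen infinitely often is even. Each player has a positional strategy that wins on his or her whole winning region, and the two regions partition $V$ and are definable in monadic second-order logic (MSO) [5], [6].

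## 3 Layered Systems

**Definition 3.1.** A *strand* is a definable set $L\subseteq V$ with a definable injection $v\mapsto(\mathrm{line}(v),\mathrm{pos}(v))\in\mathbb Z^m\times\mathbb Z$. Every edge inside $L$ must preserve $\mathrm{line}$ and change $\mathrm{pos}$ by at most a constant $c$. The change of $\mathrm{pos}$ is the *jump* of the edge, and the fibres of $\mathrm{line}$ are the *lines* of $L$.

A *presentation* of $G$ is a definable set $B$, its *base*, with a partition of $V\setminus B$ into strands $L_1,\dots,L_n$ such that no edge leads from $L_i$ to $L_j$ for $j<i$. Its dimension is $\dim B$. The system is *layered* if it has a presentation with empty base.

We write the vertices of a strand in the coordinates $(\mathrm{line},\mathrm{pos})$. A monitor of a layered system is layered: put the read-only counters into $\mathrm{line}$, and interleave $Q$ into $\mathrm{pos}$.

### 3.1 Solving games

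**Lemma 2.** The winning regions of a game on a layered system are definable, and computable from the game and its presentation.

*Proof.* Solve the strands from last to first. If the owner of a vertex can move to a later vertex that he or she wins, make it a dead end won by that player. Delete the other edges that leave the strand. It remains to solve a single strand.

Fix a start vertex $(\ell,x_0)$. Label each $x\in\mathbb Z$ by whether $(\ell,x)$ is a vertex, by its owner, priority and available jumps, and by whether $x=x_0$. One MSO sentence about this bi-infinite word says that Eve wins.

By quantifier elimination, the word consists of boundedly many periodic pieces, with periods from a finite list. The pieces and their lengths are definable from $(\ell,x_0)$.

For a given quantifier rank and finite word $u$, one can compute $N\ge 1$ such that the factors $u^n$ and $u^{n+N}$ are interchangeable for all $n\ge N$. Words with two periodic tails have a uniformly decidable MSO theory [9]. So the winner is a computable Presburger condition on the pieces and their lengths. ∎

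Given a presentation, the *first-return relation* $\Gamma\subseteq B\times B$ consists of the ends of the nonempty paths whose interior avoids $B$. It is computable by Lemma 2, since reachability is a game in which the target is kept in read-only counters.

### 3.2 Schemes

We use two kinds of *steps*.

- A *short step* is a cell contained in $E$, or a cell of pairs in one strand that are all joined by the same, possibly empty, sequence of jumps.
- A *loop step* is a set $\{(v,v+tu):t\in\mathbb N,\ v\in C,\ v+tu\in C\}$. Here $C$ is a cell in a strand, $u\ne0$ preserves the congruences of $C$, and one fixed sequence of jumps leads from each $v\in C$ to $v+u$.

A *scheme* $\pi$ is a finite sequence of steps in which each loop step lies between two short steps. We identify it with the cell of tuples $(v_0,\dots,v_m)$ that follow its steps. The *ends* of a tuple are $\mathrm{src}=v_0$ and $\mathrm{tgt}=v_m$. The set of pairs of ends is $\mathrm{rel}(\pi)$.

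**Lemma 3.** For a strand with a definable marking, one can compute finitely many schemes with the following property. Every path in the strand can be replaced by one that follows one of the schemes, has the same ends, and has no more marked edges. In a layered system, the least number of marked edges between two vertices is definable. Hence layered systems are tame.

*Proof.* Describe the available jumps and their marks by quantifier-free formulas with a common modulus $M$. Their inequalities cut each line into boundedly many intervals. Let $D$ be large in terms of $c$ and $M$.

We may assume the path is simple, so it makes boundedly many visits within distance $D$ of the end of an interval. Apart from boundedly many edges, it consists of boundedly many pieces, each inside one interval and far from its ends.

Such a piece is a walk in a finite graph on $\mathbb Z/M\mathbb Z$. Split it into simple cycles and a walk of bounded length that visits the same residues. Discard the cycles of displacement zero. Cancel copies of cycles with opposite displacements until, for one of the two signs, boundedly many remain. Then reinsert the remaining cycles.

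The new walk stays within a distance of the segment between its ends that depends only on $c$ and $M$. So it stays in the interval, and it has no more marks than before. The powers of its cycles are loop steps. Their cells fix the residues, and the truth values of the inequalities at $\mathrm{pos}\pm cM$.

Along each resulting scheme, the number of marks is affine in the iteration counts. This gives the last two claims. ∎

## 4 General Systems

### 4.1 Overview of the approach

**Routine $\mathit{solve}$.** The input is a game on a system $G$.

1. Start with the presentation whose base is $B=V$.
2. While $B\neq\emptyset$, let $k=\dim B$ and do the following.
   - (a) If $k\ge1$, replace $G$ by its unfolding (Section 4.2).
   - (b) Compute the first-return relation $\Gamma$.
   - (c) Search for a presentation of the system $(B,\Gamma)$ whose base $Z$ has dimension less than $k$.
   - (d) Replace the game by the reduced game (Section 4.3), whose base is $Z$.
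3. Solve the layered game by Lemma 2, and pull the answer back to the input.

Step (c) enumerates formulas and constants. Whether a candidate is a presentation is decidable. The loop runs at most $d+1$ times, so only step (c) can fail to terminate.

### 4.2 Unfolding

For a nonempty cell $C$ with inequalities $Ax\ge b$, let $\mathrm{cone}(C)=\{x\in\mathbb Q^n:Ax\ge0\}$, and let $\mathrm{lin}(C)$ be its span. Let $\mathrm{lat}(C)$ consist of the integer vectors of $\mathrm{lin}(C)$ that preserve the congruences of $C$.

The cell lies within bounded distance of its cone, and is closed under adding vectors of $\mathrm{cone}(C)\cap\mathrm{lat}(C)$. Hence $\dim f(C)=\dim f(\mathrm{lin}(C))$ for linear $f$.

An inequality of $C$ is *bounded* if its linear part vanishes on the cone. The linear part then takes finitely many values on $C$. The common kernel of these linear parts is $\mathrm{lin}(C)$.

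A scheme is *normal* if its bounded inequalities have constant values on it, and each loop step has an unbounded iteration count. Fixing values splits any scheme into finitely many normal ones, without changing the cone. In a normal scheme $\pi$, any two tuples differ by a vector of $\mathrm{lat}(\pi)$.

A scheme is *wide* if, at each interior position $i$, the map $\mathrm{line}_i$ that returns $\mathrm{line}(v_i)$ has rank at least $k$ on $\mathrm{lin}(\pi)$. For a base vertex we put $\mathrm{line}(v)=v$.

**Lemma 4.** From a presentation of $G$ of dimension $k\geq 1$ one can compute:

- a monitor $\hat G$, projecting onto $G$, in which the successors of each vertex correspond bijectively to those of its projection;
- a presentation of $\hat G$ with base $\hat B\subseteq\mathbb Z^k$;
- finitely many wide normal schemes, called *arcs*, that have their ends in $\hat B$, describe paths of $G$, and cover the first-return relation of $\hat G$.

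*Proof.* We build a finite tree of sets $S$ of dimension at most $k$. Each is identified with a subset of $\mathbb Z^k$ when it is created. The root is $B$, of level 0. A node of level $i\ge1$ is a union of lines of $L_i$.

For a node $S$ of level $i$, put $D_{n+1}=B$ and proceed for $m=n+1,n,\dots,i+1$. If $m\le n$, first define the child $D_m$, of level $m$, as follows. Consider the interior positions in $L_m$, in schemes of $\Sigma_{m+1},\dots,\Sigma_{n+1}$, at which the set of lines has dimension less than $k$. Let $D_m$ be the union of all these lines.

Then use Lemma 3 to compute a finite set $\Sigma_m$ of normal schemes. It covers the paths from $S$ to $D_m$ with interior in $L_{i+1}\cup\dots\cup L_{m-1}$, and the replacement paths visit the same lines.

The monitor $\hat G$ remembers a node $S$. It switches to the root on entering $B$, and to a child of $S$ on entering that child. Its vertices are the pairs $(v,S)$ where $v\in S$, or $v$ lies in a later strand and outside the children of $S$. Its base consists of the pairs with $v\in S$. An affine rescaling makes the copies of the nodes disjoint in $\mathbb Z^k$. The remaining vertices form strands, ordered as before.

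A first-return path from $(v,S)$ is either a single edge inside $S$, or is covered by a scheme of some $\Sigma_m$. That scheme is wide, since otherwise the path would have entered a child of $S$ earlier. The arcs are these wide schemes, together with normal one-step schemes covering the edges inside each node. ∎

Owners and priorities are copied to $\hat G$, so winners are preserved. By Lemma 1, $\hat G$ is tame if and only if $G$ is.

### 4.3 The reduced game

The construction adapts Walukiewicz's claim-and-challenge game [7]. Let $(B,\Gamma)$ have a presentation with base $Z$, strands $P_1,\dots,P_r$, and jumps bounded by $c$. Put $U=V\setminus B$. For $b\in P_i$, write $b+t$ for the vertex $t$ positions further along its line.

The reduced game $G'$ contains $B$, a copy $U^0$ of $U$, and auxiliary vertices. Its moves are as follows.

1. From $Z$ and $U^0$, play as in $G$, using $U^0$ for $U$.
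2. At $b\in P_i$, Eve moves to an Adam vertex $(b,J)$. The *claim* $J$ is a set of pairs $(t,m)$, where $m$ is a priority, $b+t\in P_i$ and $(b,b+t)\in\Gamma$.
3. Adam may *accept* some $(t,m)\in J$. The play then passes through a vertex $(b,t,m)$ of priority $m$, and on to $b+t$.
4. Adam may instead *challenge*. The play then continues as in $G$, from a copy of $b$ through a copy of $U$. It remembers $i$, $J$, $\mathrm{pos}(b)\bmod(2c+1)$, and the largest priority $m$ seen in these copies.
5. When a challenge reaches a vertex $b'$ in $Z$, or in $P_j$ with $j>i$, the play continues at $b'$. If $b'\in P_i$, the residue determines the jump $t$. The play then stops, in a copy of $b'$, and Eve wins exactly when $(t,m)\in J$.

A challenge cannot reach $P_j$ with $j<i$, so we omit those edges. The copies in rules 1 and 4 keep their owners and priorities. The vertices of the $P_i$ and the claim vertices have priority 0.

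The game $G'$ has a presentation with base $Z$. The strands of $U^0$ come first. Then, for each $i$, comes $P_i$ together with its vertices $(b,J)$ and $(b,t,m)$, followed by the strands of its challenges. The stopping vertices come last.

### 4.4 An illustration

We leave the unfolding aside. In the running example, the first search can take the main mode as $Z$. The second mode is then a strand with $\mathrm{line}=x$ and $\mathrm{pos}=y$. In the next round, a first return to the main mode changes $x$ by at most 2. So the main mode is itself a strand, and the base becomes empty.

## 5 Correctness of the Routine $\mathit{solve}$

**Lemma 5.** Every vertex of $G$ has the same winner as its representative in $B\cup U^0$ in $G'$.

*Proof.* Suppose Eve wins with a positional strategy $\sigma$. In $G'$ she follows $\sigma$ wherever the play copies $G$. At $b\in P_i$, she claims all $(t,m)$ such that some path consistent with $\sigma$ first returns to $B$ at $b+t\in P_i$, with largest priority $m$ before its last vertex. She then wins every challenge that returns to $P_i$. In any other play, replace each accepted pair by such a path. The result is a play of $G$ that is consistent with $\sigma$ and has the same winner.

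Suppose Adam wins with a positional strategy $\tau$. He accepts a pair of $J$ if some return path consistent with $\tau$ realizes it. Otherwise he challenges. He follows $\tau$ wherever the play copies $G$. He wins every challenge that returns to $P_i$, and the other plays expand to plays consistent with $\tau$. ∎

**Theorem 6.** If $\mathit{solve}$ terminates, it returns a Presburger formula for Eve's winning region.

*Proof.* Steps (a) and (d) preserve winners, along computable definable maps. Step 3 is Lemma 2. ∎

## 6 Termination of the Routine $\mathit{solve}$

### 6.1 The exact termination class

**Lemma 7.** $G'$ is tame if and only if $G$ is tame.

*Proof.* Every vertex of $G'$ is a vertex of $G$ with finite extra information. Every edge other than $(b,t,m)\to b+t$ projects to an edge of $G$ or stays in place.

Let $G$ be tame, and let $H'$ be a monitor of $G'$. Replace each edge over $(b,t,m)\to b+t$ by an edge, with the same mark, into a fresh unmarked copy of the paths from $b$ through $U$. This copy remembers $i$, the intended control state, and $\mathrm{pos}(b+t)\bmod(2c+1)$. It can be left only at a vertex of $P_i$ with that residue, and this vertex is necessarily $b+t$. We obtain a monitor of $G$ with the same relations $R_j$ on the vertices of $H'$. So $H'$ has an estimate.

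Conversely, let $G'$ be tame, and let $H$ be a monitor of $G$. Consider the paths of $H$ from a vertex over $b\in P_i$, through vertices over $U$, to a vertex over $b+t$. By Lemma 3, their least number $\kappa$ of marks is a definable function of the two ends.

Build a monitor $H'$ of $G'$ with one more read-only counter $z$. It copies $H$ wherever $G'$ copies $G$ or $H$ stays in place, and it passes freely through claims. It allows an accepted jump, with the corresponding change of control, when $\kappa\le z$. The jump is marked when $\kappa>0$.

A path of $H$ with at most $j$ marks gives a path of $H'$ with $z=j$ and at most $j$ marks. The latter ends in a copy of the original target. Conversely, a path of $H'$ with $j$ marks gives a path of $H$ with at most $j\max(1,z)$ marks. So an estimate for $H'$ yields one for $H$: quantify over the copies of the target, and over all values of $z$ and of the index up to $j$. ∎

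The central result is the following.

**Theorem 8.** Let $G$ be tame, with a presentation of dimension $k\ge1$. Let $\hat B$ and $\Gamma$ be the base and the first-return relation of its unfolding. Then $(\hat B,\Gamma)$ has a presentation of dimension less than $k$.

The idea is as follows. Far from all hyperplanes, a wide arc can be steered by a monitor, because the line being traversed remembers where the arc started. A recurrent arc with unbounded freedom could be steered so as to multiply a counter, which tameness forbids. So the recurrent arcs are affine maps, and their cycles turn out to be translations. Two independent translations would let a monitor define multiples of a parameter. Hence recurrent motion is confined to lines. Appendix A gives the proof.

**Theorem 9.** The routine $\mathit{solve}$ terminates on a game if and only if its underlying system is tame.

*Proof.* By Lemmas 1 and 7, steps (a) and (d) preserve both tameness and its failure. If the routine terminates, the last system is layered, hence tame, so the input was tame.

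If the input is tame, Theorem 8 shows that each search with $k\ge1$ succeeds. For $k=0$ the base is finite, so it is a strand for $\Gamma$. ∎

### 6.2 Some tame systems

**Theorem 10.** The following systems are tame.

1. *Nested systems.* Here $V$ has a definable partition $P_1,\dots,P_n$ such that each $P_i$ is a strand for its first-return relation in the subsystem induced by $P_1\cup\dots\cup P_i$.
2. Flat counter systems whose cycles have deterministic actions, and in which the result of iterating a cycle $j$ times is definable with $j$ as a variable.
3. Systems all of whose finite traces are traces of one flattening as in item 2.

*Proof.* (1) Start with the base $P_2\cup\dots\cup P_n$, and reduce with $Z=P_3\cup\dots\cup P_n$ and the strand $P_2$. Paths of the reduced system expand to paths of $G$ with the same visits to $Z$. So $P_3$ is a strand for the new first-return relation. Continuing in this way gives a layered system. Apply Lemmas 3 and 7.

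(2) Represent a state on a cycle by the state at which the path entered or started on the cycle, and the number of transitions taken since. Use these as $\mathrm{line}$ and $\mathrm{pos}$. The result is a layered system to which Lemma 1(b) applies.

(3) Apply Lemma 1(b) again. ∎

Item 2 contains the admissible systems of [2]. Item 1 contains one-counter systems with read-only parameters and arbitrary Presburger guards, in particular system (1). It also contains the running example, and the nested-loop example of [1, Section 6.3.2].

### 6.3 Comparative discussion on termination

The conditions of [1] concern one property at a time and rely on a black box. They can hold on systems that are not tame. An example is the loop $x'=2x$, whose reachability relation is not definable. The two methods can be combined.

**Corollary 11.** On finitely branching systems, run the routine of [1] for $\mathbf{EG}\phi$. Initially and after each round, start $\mathit{solve}$ in a new thread on the states that lie in neither of that routine's sets $X$ and $Y$. The combined routine is correct. It terminates whenever the routine of [1] does, and also whenever one of these sets of undecided states induces a tame system. Its termination class is strictly larger.

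*Proof.* States in $X$ satisfy $\mathbf{EG}\phi$, states in $Y$ do not, and $Y$ contains $\neg\phi$. So an undecided state satisfies $\mathbf{EG}\phi$ exactly when it has a path through undecided states that is infinite or leads into $X$. This is a game on a subsystem of the induced system, so Theorems 6 and 9 apply. System (1) shows strictness. ∎

## 7 Algorithm for the Full μ-Calculus

**Theorem 12.** There is an algorithm that, given a tame Presburger counter system and a μ-calculus property with Presburger atoms, computes a Presburger formula for the set of states satisfying the property. The same holds for CTL and CTL\*.

*Proof.* The positions of the evaluation game [5] are pairs of a state and a subformula. Each move follows a transition or keeps the state. Positions at atoms are dead ends with definable winners. The arena is therefore a monitor of the system, and is tame by Lemma 1. Apply Theorems 6 and 9. CTL and CTL\* translate effectively into the μ-calculus [10]. ∎

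## 8 Related Work

The closest work is [1], discussed in Section 6.3, and that of Demri et al. [2], who translate CTL\* over admissible flat systems into Presburger arithmetic. Theorems 10 and 12 enlarge both that class of systems and the logic.

To and Libkin [4] and Bergsträßer et al. [3] obtain liveness from a reachability relation. Every monitor of a tame system has a definable reachability relation, as one sees by marking no edges. So the CTL part of Theorem 12 can also be derived from [3], given a means of computing those relations. What Theorems 9 and 12 add is two-player alternation, independence from any reachability tool, and an exact termination class. Our use of Ramsey's theorem on linear inequalities is in the spirit of [3].

Parity games have been solved on pushdown systems [7], one-counter systems [8], and single-sided vector addition games [11]. Heim and Dimitrova [12] give acceleration-based semi-algorithms for general infinite-state games. Lemmas 2 and 3 adapt standard arguments, namely the composition method [9] and the flattening of one-counter systems [14]. Lemma A.1 is Graver's conformal decomposition [15]. Leroux [16] showed that vector addition systems with Presburger reachability sets are flattable. Theorem 8 likewise derives structure from definability.

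We do not know whether tameness already follows from the definability of the reachability relations of all monitors.

## Appendix A: Proof of Theorem 8

Fix a tame system $G$, a presentation of dimension $k\ge1$, and the base $\hat B\subseteq\mathbb Z^k$ and arcs of Lemma 4.

### A.1 Tools

We interpret definable sets in an $\aleph_1$-saturated elementary extension $\mathbb Z^*$ of $(\mathbb Z,+,<)$. Formulas and linear forms always have standard coefficients. Elements of $\mathbb Z$ are *finite*, and the others are *infinite*. We write $a\ll b$ if $n|a|<|b|$ for all $n\in\mathbb N$. By saturation, for countably many infinite elements there is a positive infinite element that is $\ll$ all of them. *Transfer* means passing a first-order statement between the standard and nonstandard structures.

A *galaxy* is a coset of $\mathbb Z^k$ in $(\mathbb Z^*)^k$. A point is *generic* if every nonzero linear form is infinite at it. A *generic path* is a finite sequence of generic points in which consecutive points are related by arcs.

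**Lemma A.1.** Let $x,y$ be points of a cell $C$ with $y_l-x_l$ infinite. There is a standard vector $g$ such that:

- $x+ng\in C$ for all $n\in\mathbb N$;
- $g_l$ has the sign of $y_l-x_l$;
- $g_h=0$ whenever $y_h-x_h\ll y_l-x_l$.

*Proof.* Consider the integer vectors that preserve the congruences of $C$ and that, on each coordinate and on the linear part of each inequality, vanish or have the sign of $y-x$. They form a finitely generated monoid. By transfer, $y-x=\sum_g n_gg$ over its generators, with $0\le n_g\in\mathbb Z^*$. Choose $g$ with $n_g|g_l|$ largest. Then $n_g$ is at least a fixed fraction of $|y_l-x_l|$, and $n_g|g_h|\le|y_h-x_h|$ for all $h$. For $0\le n\le n_g$, the value of each inequality at $x+ng$ lies between its values at $x$ and $y$. ∎

A point $y\in C$ is *generic in $C$* if every linear form that is finite at $y$ vanishes on $\mathrm{lin}(C)$.

**Lemma A.2.** Let $x\in C$, and let $f$ be a linear map to $\mathbb Q^h$, $h\ge0$, with $f(x)$ generic. Then some $y$ that is generic in $C$ has $f(y)=f(x)$.

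*Proof.* Let $T$ be the set of inequalities whose value at $x$ is finite. Let $N\subseteq\mathrm{lin}(C)$ be the common kernel of their linear parts. Then $x$ is at finite distance from the extension of $N$, so $f(N)=\mathbb Q^h$.

From a relatively interior point of the cone, subtract a vector of $N$ with the same image. This gives a vector of $\mathrm{lin}(C)\cap\ker f$ that is positive on every unbounded inequality in $T$. Such vectors form a relatively open set, which contains a basis $\omega_1,\dots,\omega_p\in\mathrm{lat}(C)$ of that space.

Put $y=x+\sum\varepsilon_i\omega_i$. Here $\varepsilon_1\gg\dots\gg\varepsilon_p$ are positive, infinite, and $\ll$ every infinite value of a form at $x$. Then $y\in C$. A form that is finite at $y$ vanishes at each $\omega_i$, so on $\mathrm{lin}(C)$ it factors through $f$. Since $f(y)$ is generic, it vanishes on $\mathrm{lin}(C)$. ∎

**Lemma A.3.** For each finite family of schemes with ends in $\hat B$, there is a finite set $W$ of nonzero forms with the following property. Suppose that a concatenation $\pi=\pi_1\cdots\pi_m$ of these schemes has a tuple in which every form of $W$ is infinite at both ends of every factor. Then:

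- $\mathrm{src}$ and $\mathrm{tgt}$ map each $\mathrm{lin}(\pi_i)$ onto $\mathbb Q^k$;
- $\mathrm{lin}(\pi)$ consists of all concatenations of vectors of the $\mathrm{lin}(\pi_i)$ with matching ends.

In particular, $\pi$ is wide and normal if its factors are. The hypothesis holds whenever the ends of the factors are generic.

*Proof.* For each face $F$ of the cone of a scheme in the family, consider the images of $\mathrm{span}\,F$ under $\mathrm{src}$ and $\mathrm{tgt}$. Whenever such an image is a proper subspace, put a nonzero form vanishing on it into $W$.

The given tuple is at finite distance from the extension of $\mathrm{cone}(\pi)$. By transfer, $\mathrm{cone}(\pi)$ has a rational point $\zeta$ in which the ends of the factors avoid the kernels of $W$. The $i$th factor of $\zeta$ is relatively interior to a face $F_i$, and both end maps are surjective on $\mathrm{span}\,F_i$.

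Extend a relatively interior point of $\mathrm{cone}(\pi_i)$ in both directions by vectors of the spaces $\mathrm{span}\,F_j$, and add a large multiple of $\zeta$. This gives a point of $\mathrm{cone}(\pi)$. The sum of these points over $i$ is relatively interior in every factor. This proves the description of $\mathrm{lin}(\pi)$. It follows that $\mathrm{lin}(\pi)$ projects onto each $\mathrm{lin}(\pi_i)$, which gives wideness and normality. ∎

A definable relation $\rho_a$ on $\hat B$, with parameters $a$, is *realizable* if some monitor of $G$ with read-only counters $a$ contains a copy of $\hat B$ whose first-return relation is $\rho_a$. Mark the edges entering that copy. Tameness then gives a formula $\Theta(s,t,a,j)$ whose relations $\Theta_j$ are mutually cofinal with the relations "at most $j$ steps of $\rho_a$". Each of these inclusions transfers to $\mathbb Z^*$.

A monitor can follow a scheme using finite control. It can also impose definable conditions on each short step, on each iteration of a loop, and on each end of a loop.

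**Lemma A.4.** Let $\rho_a$ be realizable and a partial function for every $a$. Then every orbit $s,\rho_a(s),\rho_a^2(s),\dots$ in $\mathbb Z^*$ meets finitely many galaxies.

*Proof.* Otherwise one cell of $\Theta$ contains points $(s,t,a,j)$ and $(s,t',a,j')$, with $j,j'$ finite and $t,t'$ in different galaxies. Lemma A.1 gives infinitely many $t''$ with $\Theta(s,t'',a,j)$. But all of these lie in a finite initial part of the orbit. ∎

### A.2 Generic paths meet boundedly many galaxies

**Lemma A.5.** There is $N_0\in\mathbb N$ such that every generic path meets at most $N_0$ galaxies.

*Proof.* Suppose not. We find one scheme that can be repeated, and then steer it so as to contradict Lemma A.4.

**Step 1: a repeatable scheme.** Take $W$ from Lemma A.3 for the arcs. Let $\rho_z$ relate $s$ to $t$ if some arc does and $|f(s)|,|f(t)|\ge z$ for all $f\in W$. This relation is realizable. Write its formula $\Theta(s,t,z,j)$ as a union of cells with a common modulus $M$.

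Take a generic path meeting many galaxies, and keep one of its points from each. Choose a positive infinite $z$ that is $\ll$ every infinite value of a form in the coordinates of the path. Any two kept points, taken in order, satisfy $\Theta$ with a finite $j$.

By Ramsey's theorem and the pigeonhole principle, we can fix a cell $D$, a set $T$ of its inequalities, and residues modulo $M$, with the following property. For every $N\ge3$ there are such points $s_1,\dots,s_N$ and such a $z$, with the fixed residues, so that for all $i<i'$:

- $(s_i,s_{i'},z,j_{ii'})\in D$ for some finite $j_{ii'}$;
- an inequality $\alpha(s)+\beta(t)+\gamma z+\delta j\ge c$ of $D$ belongs to $T$ exactly when $\alpha(s_i)+\beta(s_{i'})$ is finite.

For an inequality outside $T$, that quantity is positive and $\gg z$. For one in $T$, add the quantities for the pairs $(1,2)$ and $(2,3)$, and subtract the one for $(1,3)$. This shows that $(\alpha+\beta)(s_2)$ is finite, so $\alpha=-\beta$. Also $\gamma\ge0$.

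From the instance $N=3$, fix $j=j_{12}$ and a standard $e\in M\mathbb Z^k$ with $\beta(e)=\beta(s_2-s_1)$ for all inequalities in $T$. Such an $e$ exists by transfer. In any instance, subtract from each $s_i$ a standard vector of $M\mathbb Z^k$ to obtain points $a_i$ on which all these forms $\beta$ are constant. Then

$$(a_i+ne,\ a_{i'}+(n+1)e,\ z,\ j)\in D\qquad(i<i',\ n\in\mathbb N).$$

Since $j$ is fixed, these pairs are joined by boundedly many arcs, at whose ends the forms of $W$ are infinite. By Lemma A.3, they are covered by a fixed finite set $\Pi$ of wide normal schemes.

Ramsey's theorem and saturation now give an indiscernible sequence $(a_i)_{i\in\mathbb Q}$ of generic points in distinct galaxies, with the same covering property. The scheme $\pi_n\in\Pi$ that covers $(a_i+ne,\ a_{i'}+(n+1)e)$ can be chosen to depend only on $n$.

As above, $\alpha(a_i)+\beta(a_{i'})$ is infinite unless $\alpha=-\beta$. So no inequality changes its truth value when the same standard vector is added to both points of a pair. Hence we may take $\pi_n$ periodic in $n$, with some period $M'$.

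Put $\pi=\pi_0\cdots\pi_{M'-1}$ and replace $e$ by $M'e$. By the density of the indices and Lemma A.3, $\pi$ is wide and normal, and

$$(a_i+ne,\ a_{i'}+(n+1)e)\in\mathrm{rel}(\pi)\qquad(i<i',\ n\in\mathbb N). \tag{2}$$

Let $\tau_{ii'}$ be a tuple witnessing (2) for $n=0$. The vector $\tau_{12}+\tau_{23}-\tau_{13}$ satisfies the congruences and the bounded inequalities of $\pi$, and has ends $(a_2,a_2+e)$. Since $a_2$ is generic, the pairs of ends of $\mathrm{lin}(\pi)$ include the diagonal. So they form a space

$$\{(s,t):t-s\in K\}.$$

The subspace $K$ is nonzero, because $\tau_{13}-\tau_{12}$ has ends $(0,a_3-a_2)$. Transfer gives two further standard vectors:

- $\tau_0$, which satisfies the congruences and the bounded inequalities, with $\mathrm{tgt}\,\tau_0=\mathrm{src}\,\tau_0+e$;
- $\eta\in\mathrm{lat}(\pi)$ with ends $(e,e)$, obtained from witnesses of (2) for $n=0$ and $n=1$.

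Finally, project the rational polyhedron of $\pi$ onto its ends. This gives inequalities $\alpha_r(s)+\beta_r(t)\ge c_r$, valid on $\mathrm{rel}(\pi)$, whose homogeneous versions define the projection of $\mathrm{cone}(\pi)$. Each form $\alpha_r+\beta_r$ is either zero, or infinite at the $a_i$ with constant sign. We distinguish two cases.

**Step 2: some $\varphi=\alpha_r+\beta_r$ is negative at the $a_i$.** Fix a quantifier-free description of $\mathrm{rel}(\pi)$, and now let $M$ denote its modulus. Let $\Phi$ consist of $\varphi$ and the forms $\alpha,\beta$ from its inequalities $\alpha(s)+\beta(t)\ge c$. We use indices $0<i<1$. These points are indiscernible over $a_0$ and $a_1$.

*Scales.* A form $\gamma\in\Phi$ is constant or strictly monotone along the sequence. Write $\gamma(a_i)=c_\gamma+\varepsilon_\gamma(i)$, with $c_\gamma$ chosen as follows.

- If $\gamma$ is constant, take $\varepsilon_\gamma=0$.
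- If the second of two consecutive gaps is always at least the first, take $c_\gamma=\gamma(a_0)$. Then $|\varepsilon_\gamma(i')|\ge2|\varepsilon_\gamma(i)|$ for $i<i'$, so by density $\varepsilon_\gamma(i)\ll\varepsilon_\gamma(i')$. We call $\gamma$ *growing*.
- Otherwise take $c_\gamma=\gamma(a_1)$. Then $\varepsilon_\gamma(i)\gg\varepsilon_\gamma(i')$ for $i<i'$. We call $\gamma$ *shrinking*.

For two nonconstant forms, compare $|\varepsilon_\gamma(i)|$ with $|\varepsilon_{\gamma'}(i')|$, once for $i<i'$ and once for $i>i'$. By indiscernibility and density, there are three possibilities. One form is always $\ll$ the other, or both grow and the later index dominates, or both shrink and the earlier index dominates.

So the nonconstant forms fall into *blocks* $1,\dots,m$ of increasing scale, each growing or shrinking. Each $c_\gamma$, and each sum $c_\alpha+c_\beta$, is either $\ll$ all the values $\varepsilon$ of a given block or $\gg$ all of them.

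For each block $b$ there is a standard $u_b\in M\mathbb Z^k$ with two properties. The constant forms and the forms of lower blocks vanish at $u_b$. For $\gamma$ in block $b$, the value $\gamma(u_b)$ has the sign of $\varepsilon_\gamma$. Indeed, one of the vectors $\pm(a_{i'}-a_i)$ has these signs. A correction that is linear in its much smaller values on the lower forms makes those values zero. Transfer and scaling then give $u_b$.

*A box of points.* For each block $b$, pick a form $\gamma$ in it, and put

$$I_b=\big[\,|\varepsilon_\gamma(2/3)|,\ |\varepsilon_\gamma(3/4)|\,\big]\ \text{ if }b\text{ grows},\qquad I_b=\big[\,|\varepsilon_\gamma(1/3)|,\ |\varepsilon_\gamma(1/4)|\,\big]\ \text{ if }b\text{ shrinks}.$$

Let $I_0=[0,\omega]$, where $\omega$ is positive, infinite, and $\ll$ every infinite value of a form in the coordinates of the $a_i$. For $q=(n,x_1,\dots,x_m)$ in the box $I_0\times\dots\times I_m$, set

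$$\Psi(q)=a_{1/2}+ne+\textstyle\sum_b x_bu_b.$$

For $\gamma$ in block $b$, the value $\gamma(\Psi(q))$ is $c_\gamma+\gamma(u_b)x_b$ up to an error $\ll x_b$. For constant $\gamma$ it is $c_\gamma+n\gamma(e)$. In particular, $\varphi(\Psi(q))$ is negative and infinite. So

$$(\Psi(q),t)\in\mathrm{rel}(\pi)\ \Longrightarrow\ \beta_r(t)-\beta_r(\Psi(q))\text{ is positive and infinite.} \tag{3}$$

Fix a large $\lambda\in\mathbb N$. Obtain $q^+$ from $q$ by replacing $n$ with $n+1$, each growing $x_b$ with $\lambda x_b$, and each shrinking $x_b$ with $\lfloor x_b/\lambda\rfloor$.

If $q$ and $q^+$ are in the box, then $(\Psi(q),\Psi(q^+))\in\mathrm{rel}(\pi)$. To see this, compare with a pair in (2) whose $n$ has the same residue modulo $M$. The congruences agree. For an inequality $\alpha(s)+\beta(t)\ge c$ there are two cases.

- Both forms are constant. Then either $\alpha=-\beta$ and the two values are equal, or the infinite term $c_\alpha+c_\beta$ decides both.
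- Otherwise, let $b$ be the highest block containing $\alpha$ or $\beta$. If $c_\alpha+c_\beta$ dominates this block, it decides both. If not, the form in block $b$ decides both. When both forms are in block $b$, the deciding form is $\beta$ if $b$ grows and $\alpha$ if $b$ shrinks, provided $\lambda$ is large enough.

*A greedy function.* Order the box lexicographically. We prefer small $n$, and then, in the order of the blocks, small $x_b$ if $b$ grows and large $x_b$ if $b$ shrinks. Let $f(s)=\Psi(q^*)$, where $q^*$ is the best $q$ with $(s,\Psi(q))\in\mathrm{rel}(\pi)$. The parameters of $f$ are $a_{1/2}$ and the ends of the intervals.

This partial function is realizable. At each stage of $\pi$, let the *value* of a vertex be the best $q$ such that the rest of $\pi$ leads from that vertex to $\Psi(q)$. The monitor allows only those short steps, loop iterations and loop exits that preserve the value. An optimal tuple obeys this rule, and every complete path that obeys it ends at $f(s)$.

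Call $q$ *safe* if $n$ is finite, $x_b\ll\max I_b$ for growing $b$, and $x_b\gg\min I_b$ for shrinking $b$. The best point of the box is safe. If $q$ is safe, then $q^+$ is in the box and is safe.

We claim that the optimum $q^*$ for $s=\Psi(q)$ is then safe as well. Its first coordinate is at most $n+1$. Suppose its coordinate $b$ is unsafe. Then $q^+$ is better in that coordinate, by an amount $\gg$ the differences in all earlier coordinates.

Apply Lemma A.1 to the cell consisting of the parameters, a point $q'$ of the box, and a tuple of $\pi$ ending at $\Psi(q')$. Go from the witness for $q^*$ towards the witness for $q^+$. The resulting vector fixes the parameters, the source and the earlier coordinates, and improves coordinate $b$. This contradicts optimality.

So $f$ has an infinite orbit in the image of the box. By (3), its points lie in distinct galaxies. This contradicts Lemma A.4.

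**Step 3: every $\alpha_r+\beta_r$ is zero or positive at the $a_i$.** Then $(s,s)$ lies in the projected cone for a nonempty open set of rational $s$. So $\mathrm{cone}(\pi)$ contains $k$ vectors, each with equal ends, whose sources are linearly independent. The same holds for the powers of $\pi$.

We first dispose of the case $e\in K$. There some vector of $\mathrm{lat}(\pi)$ has ends $(0,he)$, for an integer $h\ge1$. Replace $\pi$ by $\pi^h$ and $e$ by $he$. This preserves (2), wideness, normality and $K$. Subtracting a lattice vector, we can now make the ends of $\tau_0$ equal. In this case, set $e=0$ and $\eta=0$, and omit the variable $n$ below. In the remaining case $e\notin K$.

Let $\sigma:\mathbb Q^k\to\mathrm{lin}(\pi)$ be the linear map that sends the $k$ sources to their vectors. Both ends of $\sigma(s)$ equal $s$. Let $\zeta\in\mathrm{lat}(\pi)$ be a positive multiple of the sum of the $k$ vectors. Let $T'$ be the set of unbounded inequalities whose linear parts vanish at $\zeta$. These linear parts vanish on the whole image of $\sigma$.

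Put $N=\mathrm{lin}(\pi)\cap\ker\mathrm{src}$. Then $\mathrm{lin}(\pi)=N\oplus\sigma(\mathbb Q^k)$ and $\mathrm{tgt}\,N=K$. The vectors of $N$ that are positive on $T'$ form a relatively open set $\Omega$. It is nonempty, since it contains $\xi-\sigma(\mathrm{src}\,\xi)$ for any relatively interior point $\xi$ of the cone.

For an interior position $i$ and a number $\mu$, consider the linear map

$$\nu\mapsto\mathrm{line}_i\big(\sigma(\mathrm{tgt}\,\nu)+\mu\nu\big)\qquad(\nu\in N).$$

If it vanished for two values of $\mu$, then $\mathrm{line}_i$ would vanish on $N$ and on $\sigma(K)$. Its rank would be at most $k-\dim K<k$, contrary to wideness.

So we can choose an integer $\mu\ge1$ and $\nu\in\Omega$ such that $u=\mathrm{tgt}\,\nu$ is nonzero, and $\theta=\sigma(u)+\mu\nu$ has $\mathrm{line}_i(\theta)\ne0$ at every interior position. Scale $\nu$ so that $\theta\in\mathrm{lat}(\pi)$. The ends of $\theta$ are $u$ and $(1+\mu)u$.

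With a parameter $y$, put

$$\tau(n,x)=\tau_0+y\zeta+n\eta+x\theta,\qquad\Psi(n,x)=\mathrm{src}\,\tau(n,x).$$

The target of $\tau(n,x)$ is $\Psi(n+1,(1+\mu)x)$. If $n$ is finite, and $x\ll y$ are positive and infinite, then $\tau(n,x)\in\pi$. Indeed, $\tau_0$ takes care of the congruences and bounded inequalities, $x\theta$ of those in $T'$, and $y\zeta$ of the others.

We claim that each vertex of $\tau(n,x)$ determines $(n,x)$, and that so does the line of each loop step. Suppose $\xi=n\eta+x\theta$ is zero at position $i$, or has line zero at a position $i$ where a loop starts. Replace all later components of $\xi$ by zero. The result is still in $\mathrm{lin}(\pi)$, because the bounded inequalities of a loop step in a normal scheme link its ends only by equating their lines.

Hence $\mathrm{src}\,\xi=ne+xu$ lies in $K$. Since $u\in K$, and $e\notin K$ whenever $n$ is present, we get $n=0$. Then $x=0$ by the choice of $\theta$. This proves the claim.

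Now let a monitor follow $\pi$, allowing only those short steps and those ends of loops that occur at the same position of some $\tau(n,x)$. By the claim, all choices along one traversal belong to the same $(n,x)$. So the monitor realizes the partial function

$$\Psi(n,x)\mapsto\Psi(n+1,(1+\mu)x),$$

defined where $\tau(n,x)\in\pi$. For positive infinite $x\ll y$, the orbit of $\Psi(0,x)$ is infinite and its points lie in distinct galaxies. This contradicts Lemma A.4, and proves the lemma. ∎

### A.3 Constructing the presentation

We consider only arcs that relate two generic points. By Lemma A.3, both end maps are surjective on the span of such an arc. Call the arc *rigid* if the pairs of ends of its span form a space of dimension $k$, and *flexible* otherwise. By normality, a rigid arc is the restriction of an invertible affine map to a definable domain. It sends generic points to generic points.

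**A generic path uses fewer than $N_0$ flexible arcs.** Let $\pi$ be the concatenation of its arcs. By Lemma A.2, choose a tuple that is generic in $\pi$. By Lemma A.3, its base vertices form a generic path.

Suppose a flexible arc lies between two of these vertices. Its span has a vector with zero source and nonzero target. Extend this vector by zero to the left, and by vectors with nonzero targets to the right. The result lies in $\mathrm{lin}(\pi)$, so the two vertices are in different galaxies. Lemma A.5 now gives the bound.

**Finitely many linear parts occur.** Let $\mathcal A$ be the set of linear parts $A_w$ of the words $w$ of rigid arcs that are enabled at some generic point. Prefixes with different linear parts lead to different galaxies. So the prefixes of $w$ have at most $N_0$ linear parts. Cutting out repetitions writes $A_w$ as a product of fewer than $N_0$ linear parts of arcs. Hence $\mathcal A$ is finite.

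**Stable partitions.** Call a set of generic points *definable* if it consists of the generic points of a definable set. Let $\mathcal F$ be a finite family of definable sets that includes $\hat B$ and the domains of the rigid arcs. Call two generic points of $\hat B$ equivalent if the same rigid words are enabled at both, and lead from both into the same members of $\mathcal F$.

Suppose that $s$ and $s'$ are congruent modulo a suitable fixed integer. Suppose also that $f(As)$ and $f(As')$ have the same sign for every $A\in\mathcal A$ and every form $f$ in the quantifier-free descriptions of $\mathcal F$. We have

$$w(s)-w(s')=A_w(s-s'),$$

and $f(w(s))$ differs from $f(A_ws)$ by a finite amount. Induction on $w$ therefore shows that $s$ and $s'$ are equivalent.

So there are finitely many classes, and each is definable. A rigid arc is enabled on all of a class or on none of it, and maps it into a single class.

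**Counting flexible arcs.** Let $X_j$ be the set of generic points of $\hat B$ that start a generic path with at least $j$ flexible arcs. We show by induction that $X_j$ is definable. This is clear for $j=0$.

Split into cells the pairs that are related by a flexible arc and end in a definable set representing $X_j$. Keep the cells that contain a pair of generic points. By Lemma A.2, every generic source of a kept cell has a generic target in it. So the set $Y_j$ of generic points with a flexible arc into $X_j$ is definable.

The set $X_{j+1}$ consists of the points from which a rigid word leads into $Y_j$. It is thus a union of classes, once $\mathcal F$ contains a set representing $Y_j$. Finally, $X_{N_0}=\emptyset$.

**Cycles are translations.** Take the stable partition for a family $\mathcal F$ that also contains representatives of the $X_j$. Include as well the half-spaces $\{s:g(As-s)>0\}$, for all $A\in\mathcal A$ and all coordinate forms $g$. Form the finite graph on the classes, with an edge for each arc that relates generic points of two classes.

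The largest $j$ with $s\in X_j$ is constant on each class. It never increases along an edge, and it decreases along flexible ones. So the edges inside a strongly connected component are rigid.

Let $w$ be a cycle at a class $C$. All its powers are enabled on $C$, so $A=A_w$ has finite order $p$. Suppose $A\ne I$, and choose $g$ with $f=g\circ(A-I)\ne0$. For $s\in C$, all points $w^i(s)$ lie in $C$. So the infinite values $f(A^is)$, $0\le i<p$, have the same sign. But their sum is zero. Hence $w$ is a translation.

**The translations at a class are collinear.** Suppose that cycles $w,w'$ at $C$ translate by independent vectors $u,u'$. Take $s\in C$, and a positive infinite $p$ that is $\ll$ the value at $s$ of every nonzero form.

Both words are enabled at $s+iu+i'u'$ for all $i,i'\in\mathbb N$. They remain enabled when $i,i'\ge0$ are bounded by a finite multiple of $p$. Indeed, the inequalities keep their truth values, and the congruences are periodic in $i$ and $i'$.

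A monitor with parameters $s$ and $p$ can read $i$ and $i'$ off the current point. Starting where $i=i'$, let it repeat $w$ until $i-i'=p$, and then repeat $w'$ until $i=i'$. It realizes a definable partial function with the orbit $s+np(u+u')$, $n\in\mathbb N$. This contradicts Lemma A.4.

**The strands.** In each strongly connected component, fix a class $C$ and a vector $u\ne0$ such that all cycles at $C$ translate by rational multiples of $u$. For each class $C'$ in the component, let $\chi_{C'}$ be the affine map of a word leading from $C'$ to $C$.

Consider an edge of the component from $C'$ to $C''$, with affine map $\delta$. Precomposing $\chi_{C'}$ and $\chi_{C''}\circ\delta$ with one word from $C$ to $C'$ gives two cycles at $C$. Hence $\chi_{C''}\circ\delta-\chi_{C'}$ is a constant multiple of $u$.

On $C'$, define $\mathrm{line}(s)$ as $\chi_{C'}(s)$ modulo $\mathbb Qu$, and $\mathrm{pos}(s)$ as the value at $\chi_{C'}(s)$ of a form that is nonzero on $u$. Clear denominators, and interleave the index of $C'$ into $\mathrm{pos}$. These coordinates are injective on the component. Its edges preserve $\mathrm{line}$ and have bounded jumps.

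If $\hat B$ has no generic point, then by saturation it has dimension less than $k$, and we take $Z=\hat B$. Otherwise, partition $\hat B$ into definable sets representing the classes, and group them by components in topological order.

The arcs cover $\Gamma$. So every pair of generic points in $\Gamma$ respects this order, and satisfies the strand conditions when both points lie in one component. By saturation, there are finitely many affine hyperplanes such that every pair of $\Gamma$ violating these conditions has an end on one of them.

Let $Z$ be the part of $\hat B$ on these hyperplanes. Then $\dim Z<k$, and the components with $Z$ removed are the strands of a presentation of $(\hat B,\Gamma)$ with base $Z$. This proves Theorem 8. ∎
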